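# SPECTRAL CONES AND THEIR BARRIERS VIA HOMOGENEOUS CONES OF LINEAR RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral cone consists of the symmetric $n$-by-$n$ matrices whose eigenvalues lie in a permutation-invariant closed convex cone $C\subset\mathbb R^n$. Its standard semidefinite model adds about $2n^2$ to the barrier parameter of $C$. We show that one explicit homogeneous cone of rank at most $2n-1$ does the same work. Consequently, every proper spectral cone has a self-concordant barrier with parameter at most $3n-1$. For the conic epigraph of $\operatorname{tr}f(U)$, where $f$ is any closed convex nonaffine function that is finite on an open interval, we prove that a barrier with parameter $n+2$ exists. No smaller value works for all $f$. Both bounds extend to the eigenvalues of complete hyperbolic polynomials of degree $n$.

**Key words.** homogeneous cones, spectral cones, self-concordant barriers, majorization

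**AMS subject classification.** 90C25, 90C51

**1. Introduction.** Interior-point methods solve a conic programming problem to accuracy $\varepsilon$ in $O(\sqrt\nu\log(1/\varepsilon))$ iterations, where $\nu$ is the parameter of the barrier [17]. Semidefinite programming (SDP) benefits from the fact that the cone $\mathbb S^n_+$ of positive semidefinite matrices has a barrier with parameter $n$, far below its dimension. We ask whether every convex constraint on eigenvalues enjoys a similar saving.

Let $\lambda(U)$ be the decreasingly ordered vector of eigenvalues of a real symmetric matrix $U\in\mathbb S^n$. A closed convex cone $C\subset\mathbb R^m\times\mathbb R^n$ is *permutation-invariant* if it is unchanged by permutations of the last $n$ coordinates. Its *spectral cone* is

$$\Lambda(C):=\{(z,U)\in\mathbb R^m\times\mathbb S^n:(z,\lambda(U))\in C\}.$$

The variable $z$ allows for epigraphs and homogenization. Ben-Tal and Nemirovski [2] showed how to model $\Lambda(C)$ from a model of $C$ by adding matrix inequalities of total order about $2n^2$; see also [19]. Barriers whose parameter is governed by the number of variables [14, 17, 20] also give bounds at least quadratic in $n$.

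Chua [5] proved, using Vinberg's $T$-algebras [22], that every homogeneous cone is a slice of a positive semidefinite cone. He also pointed out what this embedding loses: the order of the matrices can be much larger than the rank of the cone, and the rank is the best barrier parameter [11]. We exploit this gap. We model $\Lambda(C)$ with a very large matrix inequality, chosen so that it belongs to a homogeneous cone of small rank. More precisely, we prove the following.

1. For each $n\ge2$ there is an explicit homogeneous cone $K_n$ of rank at most $2n-1$ with this property: if a permutation-invariant cone $C$ is represented by a cone $K'$, then $\Lambda(C)$ is represented by $K'\times K_n$ (Theorem 5.2).
2. If such a $C$ is proper and has a barrier with parameter $\nu$, then $\Lambda(C)$ has one with parameter at most $\nu+2n-1$. In particular, $m+3n-1$ always suffices (Corollary 5.3). Since $\mathbb R^m_+\times\mathbb S^n_+$ needs $m+n$, this general bound is within a factor of three of the best possible.
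3. If $f$ is closed, convex, nonaffine, and finite on an open interval, then the closure of $\{(t,s,U):s>0,\ t\ge s\operatorname{tr}f(U/s)\}$ has a barrier with parameter $n+2$ (Theorem 5.6).

The bounds $m+3n-1$ and $n+2$ also hold for the eigenvalues of any complete hyperbolic polynomial of degree $n$, whatever the dimension.

(The closest earlier results concern special cases. Faybusovich and Tsuchiya [7] treated trace functions for which $f'$ is matrix monotone, and Coey, Kapelevich, and Vielma [6] obtained the parameter $n+2$ for that class. Whether composing a symmetric self-concordant function with $\lambda$ preserves self-concordance is a question attributed to Tunçel, which Peña and Sendov [18] studied for $n=2$. We do not settle that question, because our barriers are built differently.)

One consequence is that a spectral constraint whose vector version has a barrier with parameter $O(n)$ can be handled in $O(\sqrt n\log(1/\varepsilon))$ iterations. The standard SDP model gives $O(n\log(1/\varepsilon))$. The barrier for $K_n$ has a closed form, but our model has $O(n^3)$ auxiliary variables, and we make no claim about practical running time. The barrier in item 3 is obtained for general $f$ by a compactness argument.

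Section 2 recalls the block matrix form of homogeneous cones. Section 3 contains the main construction: $N$ ordered eigenvalue thresholds, which cost $2nN$ in the usual SDP model, cost only $n+2N$ in rank. Section 4 gives two ways of passing from one barrier to another. The last section proves the main theorem and its consequences.

**2. Block matrices and homogeneous cones.** All cones are closed, convex, and finite-dimensional. A cone is *proper* if it is pointed and has nonempty interior. A cone $C$ is *represented by* a cone $K$ if

$$C=\{x:A(x,y)\in K\text{ for some }y\}$$

for a linear map $A$.

A *$\nu$-barrier* for a proper cone $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to infinity at the boundary and satisfies

$$F(\tau x)=F(x)-\nu\log\tau\quad(\tau>0),\qquad |F'''(x)[h,h,h]|\le2\|h\|_x^3,$$

where $\|h\|_x^2:=F''(x)[h,h]$. We use the standard calculus of [17]. Barriers can be restricted to subspaces that meet the interior. They can be added when their domains meet, and their parameters then add. The Hessian is positive definite, and $|F'''(x)[h,h,v]|\le2\|h\|_x^2\|v\|_x$. Moreover,

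$$\|h\|_x<1\implies x+h\in\operatorname{int}K,\tag{2.1}$$

$$x\pm h\in K\implies |F'(x)h|\le\nu\ \text{ and }\ \|h\|_x\le\nu.\tag{2.2}$$

To obtain (2.2), apply the standard inequality $\|u\|_x\le-F'(x)u$, valid for $u\in K$, to $u=x\pm h$, and use $F'(x)x=-\nu$.

For a later passage to the limit, we call a barrier *$\kappa$-regular* if it is $C^4$ and $|F''''(x)[h,h,h,h]|\le\kappa\|h\|_x^4$ for all $x$ and $h$.

A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. Its *rank* is the rank of its $T$-algebra. The operators that represent it in [5] are block matrices with scalar diagonal blocks. We need the following criterion for a space of such matrices to define a homogeneous cone.

Let $V=V_1\oplus\cdots\oplus V_r$ be an orthogonal sum of nonzero Euclidean spaces. For $i<j$, let $\mathcal J_{ij}$ be a space of linear maps $V_i\to V_j$. Suppose that:

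(I) $A^*A$ is a multiple of the identity for all $A\in\mathcal J_{ij}$;

(II) $BA\in\mathcal J_{ik}$ for all $A\in\mathcal J_{ij}$, $B\in\mathcal J_{jk}$, $i<j<k$;

(III) $B^*A\in\mathcal J_{ij}$ for all $A\in\mathcal J_{ik}$, $B\in\mathcal J_{jk}$, $i<j<k$.

Let $\mathcal H$ be the space of self-adjoint operators on $V$ whose diagonal blocks are scalar and whose block $V_i\to V_j$ lies in $\mathcal J_{ij}$ for $i<j$. By (I) and (III), this form is preserved when $V_r,V_{r-1},\dots$ are successively eliminated from a positive definite $Q\in\mathcal H$ by Schur complements. The elimination therefore produces scalar *pivots* $\delta_r(Q),\dots,\delta_1(Q)$.

THEOREM 2.1 (Ishi [13]; Güler and Tunçel [11]; see also [21]). *The positive semidefinite elements of $\mathcal H$ form a homogeneous cone $K$ of rank $r$. The block triangular operators with positive scalar diagonal blocks and off-diagonal blocks in the spaces $\mathcal J_{ij}$ form a group, which acts transitively on $\operatorname{int}K$ by $Q\mapsto T^*QT$. The function*

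$$\Phi(Q):=-\sum_{i=1}^r\log\delta_i(Q)$$

*is an $r$-barrier for $K$, and each element of the group changes it by an additive constant.*

LEMMA 2.2. *The barrier $\Phi$ is $2000r$-regular.*

*Proof.* By transitivity, it suffices to work at the identity. Suppose that $\|h\|_I\le1$. By (2.1), $I\pm h\in K$, so $h$ has operator norm at most one. Let $h_i$ be the compression of $h$ to $V_i\oplus\cdots\oplus V_r$, and let $v\in V_i$ be a unit vector. Then

$$\delta_i(I+\zeta h)^{-1}=\langle v,(I+\zeta h_i)^{-1}v\rangle .$$

For complex $|\zeta|\le1/3$, the right-hand side is holomorphic and differs from $1$ by at most $1/2$. Hence $\Phi(I+\zeta h)$ extends holomorphically to this disc, with modulus at most $r$. By Cauchy's estimate, its fourth derivative at zero has modulus at most $24\cdot3^4r$. ∎

LEMMA 2.3. *A pointed polyhedral cone of dimension $d$ is not represented by any homogeneous cone of rank less than $d$.*

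*Proof.* Suppose it is represented by $K$ through the map $A$. It has a strict chain of $d+1$ nonempty faces, which pulls back to a strict chain of faces of $A^{-1}(K)$. Each face of $A^{-1}(K)$ is the preimage of the smallest face of $K$ containing its image. Thus $K$ has a strict chain of $d+1$ nonempty faces.

Every nonzero face of a homogeneous cone, other than the cone itself, is homogeneous of smaller rank [8]. So such a chain has at most $\operatorname{rank}K+1$ members. ∎

**3. Homogeneous cones and eigenvalue thresholds.** For a symmetric matrix $B$, let $B_+$ be the matrix obtained by replacing its negative eigenvalues with zero. Matrices carry the Frobenius inner product and norm.

Fix $N\ge1$ and positive numbers $c_1,\dots,c_N$ and $d_1,\dots,d_N$. Fix also surjections $k\mapsto i(k)$ and $j\mapsto l(j)$ from $\{1,\dots,N\}$ onto $\{1,\dots,a\}$ and $\{1,\dots,b\}$, respectively. For $s\in\mathbb R^b$, define *gaps* and *thresholds* by

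$$g_j:=d_js_{l(j)},\qquad\gamma_k:=g_1+\cdots+g_k,\qquad\gamma_0:=0.$$

This section is about the cone

$$P:=\Big\{(t,U,s)\in\mathbb R^a\times\mathbb S^n_+\times\mathbb R^b_+:\ t_i\ge\sum_{k:\,i(k)=i}c_k\operatorname{tr}(U-\gamma_kI)_+\ \text{ for }1\le i\le a\Big\}.$$

EXAMPLE 3.1 (variable thresholds). *Let $a=b=N$, let both surjections be the identity, and let $c_k=d_j=1$. Then $P$ is described by $U\succeq0$, $0\le\gamma_1\le\cdots\le\gamma_N$, and $t_k\ge\operatorname{tr}(U-\gamma_kI)_+$ for all $k$.*

EXAMPLE 3.2 (trace functions). *Let $a=b=1$, and put $x_k:=d_1+\cdots+d_k$. Then $P$ is the conic epigraph of $\operatorname{tr}f(U)$ for the function $f(u)=\sum_kc_k(u-x_k)_+$ on $[0,\infty)$.*

We represent $P$ by a cone of quadratic forms. Their variables are $\alpha\in\mathbb R^a$ and matrices $Y_k,W_{kj}\in\mathbb R^{n\times n}$, $1\le k,j\le N$. Consider the forms

$$Q=\sum_{i=1}^at_i\alpha_i^2+\sum_{k=1}^Nc_kq_k,\tag{3.1}$$

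where

$$q_k:=\operatorname{tr}(Y_kUY_k^T)+\sum_j\Big(2\langle Y_kX_j,W_{kj}\rangle+g_j\|W_{kj}\|^2\Big)-2\alpha_{i(k)}\Big(\langle R_k,Y_k\rangle+\sum_j\langle Z_{kj},W_{kj}\rangle\Big).$$

The coefficients $t\in\mathbb R^a$, $U\in\mathbb S^n$, $s\in\mathbb R^b$, and $X_j,R_k,Z_{kj}\in\mathbb R^{n\times n}$ are arbitrary. Let $K$ be the cone of positive semidefinite forms of this type.

PROPOSITION 3.3. *The cone $K$ is homogeneous of rank $a+n+b$.*

*Proof.* Passing to the variables $\sqrt{c_k}\,Y_k$ and $\sqrt{c_kd_j}\,W_{kj}$ removes the weights and only rescales the free coefficients $X_j,R_k,Z_{kj}$. So we may assume that $c_k=d_j=1$.

Let $H:=(\mathbb R^n)^N$, and let $H_i\subset H$ consist of the components $k$ with $i(k)=i$. The spaces $H_i$ are mutually orthogonal. Let $G_l$ be the sum of one copy of $\mathbb R^n$ for each $j$ with $l(j)=l$. Arrange the variables into $a+n+b$ blocks, in this order:

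- the scalars $\alpha_1,\dots,\alpha_a$;
- the vectors $y_1,\dots,y_n\in H$, where $y_u$ lists the $u$th columns of $Y_1,\dots,Y_N$;
- the tensors $W^{(1)},\dots,W^{(b)}$, where $W^{(l)}\in H\otimes G_l$ lists the matrices $W_{kj}$ with $l(j)=l$.

The product $Y_kX_j$ is the sum over $u$ of the $u$th column of $Y_k$ tensored with the $u$th row of $X_j$. Hence the forms (3.1) correspond exactly to the self-adjoint operators with scalar diagonal blocks and the following off-diagonal blocks.

| From | To | Allowed maps |
|---|---|---|
| $\alpha_i$ | $y_u$ | multiplication by any vector in $H_i$ |
| $\alpha_i$ | $W^{(l)}$ | multiplication by any tensor in $H_i\otimes G_l$ |
| $y_u$ | $y_v$, $u<v$ | multiples of the identity |
| $y_u$ | $W^{(l)}$ | $E_\xi:y\mapsto y\otimes\xi$, with $\xi\in G_l$ |

The blocks between two different $\alpha_i$, or two different $W^{(l)}$, are zero.

Since $E_\xi^*E_\eta=\langle\xi,\eta\rangle I$, condition (I) holds. Since $E_\xi H_i\subset H_i\otimes G_l$, condition (II) holds. For (III), take two maps into a common block.

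- If they start at different $\alpha_i$, their ranges are orthogonal, and $B^*A=0$.
- If they start at $\alpha_i$ and $y_u$, then $B^*A$ is multiplication by a vector of $H_i$, because $E_\xi^*(H_i\otimes G_l)\subset H_i$.
- If they start at $y_u$ and $y_v$, then $B^*A$ is scalar.

In all remaining cases, $B=0$. Theorem 2.1 now applies. ∎

Define a linear map $A$ by sending $(t,U,s,X)$, where $X=(X_1,\dots,X_N)\in(\mathbb S^n)^N$, to the form (3.1) with

$$R_k:=U-\sum_{j\le k}X_j,\qquad Z_{kj}:=\begin{cases}X_j&\text{if }j>k,\\0&\text{if }j\le k.\end{cases}\tag{3.2}$$

THEOREM 3.4. *A point $(t,U,s)$ lies in $P$ if and only if $A(t,U,s,X)\in K$ for some $X$. Thus $P$ is represented by a homogeneous cone of rank $a+n+b$. It is not represented by any homogeneous cone of smaller rank.*

*Proof.* For the "if" part, suppose that $Q=A(t,U,s,X)$ is positive semidefinite. Restricting $Q$ to the variables $Y_k$, or to the variables $W_{kj}$, gives $U\succeq0$ and $s\ge0$.

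Fix $i$, and let $\alpha$ be the $i$th unit vector. For each $k$ with $i(k)=i$, let $\Pi_k$ be the orthogonal projection onto the range of $(U-\gamma_kI)_+$, and put

$$Y_k:=\Pi_k,\qquad W_{kj}:=-\Pi_k\quad(j\le k).$$

Set all other variables to zero. Then $q_k=0$ when $i(k)\ne i$, and every $\langle Z_{kj},W_{kj}\rangle$ vanishes. When $i(k)=i$,

$$\begin{aligned}q_k&=\langle\Pi_k,U\rangle-2\sum_{j\le k}\langle\Pi_k,X_j\rangle+\gamma_k\operatorname{tr}\Pi_k-2\Big\langle\Pi_k,U-\sum_{j\le k}X_j\Big\rangle\\&=-\langle\Pi_k,U-\gamma_kI\rangle=-\operatorname{tr}(U-\gamma_kI)_+.\end{aligned}$$

So $Q\ge0$ gives the $i$th inequality defining $P$.

For the "only if" part, let $(t,U,s)\in P$, and cut $U$ into layers:

$$X_j:=(U-\gamma_{j-1}I)_+-(U-\gamma_jI)_+,\qquad X_\infty:=(U-\gamma_NI)_+.$$

Diagonalizing $U$ shows that $0\preceq X_j\preceq g_jI$. Since $U\succeq0$, we also have

$$U=X_\infty+\sum_jX_j,\qquad R_k=X_\infty+\sum_{j>k}X_j=(U-\gamma_kI)_+.$$

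Write $[B]_M:=\operatorname{tr}(BMB^T)$, which is nonnegative when $M\succeq0$. Abbreviating $\alpha_{i(k)}$ to $\beta$, we claim that

$$\begin{aligned}q_k+\beta^2\operatorname{tr}R_k={}&[Y_k-\beta I]_{X_\infty}+\sum_{j\le k}[Y_k+W_{kj}]_{X_j}\\&+\sum_{j>k}[Y_k+W_{kj}-\beta I]_{X_j}+\sum_j[W_{kj}]_{g_jI-X_j}.\end{aligned}\tag{3.3}$$

Indeed, the terms on the right that are free of $\beta$ sum to

$$[Y_k]_U+\sum_j\big(2\langle Y_kX_j,W_{kj}\rangle+g_j\|W_{kj}\|^2\big).$$

The coefficient of $-2\beta$ is $\langle R_k,Y_k\rangle+\sum_{j>k}\langle X_j,W_{kj}\rangle$, and the coefficient of $\beta^2$ is $\operatorname{tr}R_k$. This proves (3.3). Its right-hand side is nonnegative, so

$$Q\ge\sum_i\Big(t_i-\sum_{k:\,i(k)=i}c_k\operatorname{tr}(U-\gamma_kI)_+\Big)\alpha_i^2\ge0.$$

Finally, any cone that represents $P$ also represents the slice of $P$ on which $U$ is diagonal. This slice is a pointed polyhedral cone of dimension $a+n+b$, so the last assertion follows from Lemma 2.3. ∎

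The barrier of Theorem 2.1 is easy to write down on the range of $A$. Put

$$S:=U-\sum_j\frac{X_j^2}{g_j},\qquad B_k:=U-\sum_{j\le k}X_j-\sum_{j>k}\frac{X_j^2}{g_j}.$$

Eliminating the variables $W_{kj}$ gives the pivots $s_l$ and turns $q_k$ into

$$[Y_k]_S-2\alpha_{i(k)}\langle B_k,Y_k\rangle-\alpha_{i(k)}^2\sum_{j>k}\frac{\operatorname{tr}X_j^2}{g_j}.$$

Eliminating the variables $Y_k$ then gives $n$ pivots whose product is $\det S$. Therefore

$$\begin{aligned}\Phi(A(t,U,s,X))={}&-\sum_l\log s_l-\log\det S\\&-\sum_i\log\Big(t_i-\sum_{k:\,i(k)=i}c_k\Big(\operatorname{tr}(B_kS^{-1}B_k)+\sum_{j>k}\frac{\operatorname{tr}X_j^2}{g_j}\Big)\Big).\end{aligned}\tag{3.4}$$

Two observations complete this section.

REMARK 3.5. *The range of $A$ meets $\operatorname{int}K$: take $X=0$, $U\succ0$, $s>0$, and $t$ large. As $A$ is injective, $A^{-1}(K)$ is a proper cone with barrier (3.4). Its interior projects onto $\operatorname{int}P$, which is the set where all the inequalities defining $P$ are strict. If $A(t,U,0,X)\in K$, then $X=0$, because the diagonal blocks of the variables $W_{kj}$ vanish. Finally, (3.4) is analytic, and it is unchanged when $U$ and all the $X_j$ are conjugated by one orthogonal matrix.*

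REMARK 3.6. *In Example 3.2 the rank is $n+2$, however large $N$ is. No such bound holds for the order of an SDP representation. The slice $U=uI$ is a three-dimensional cone with $N+3$ facets, and in fixed dimension the number of facets is bounded in terms of the order [9].*

**4. Barriers and eigenvalue maps.** We first remove auxiliary variables from a barrier. This operation is well known (see, e.g., [4]). We include the proof because we need the statement about regularity.

LEMMA 4.1. *Let $D$ be a proper cone of pairs $(x,y)$ that contains no nonzero point $(0,y)$, and let $\Psi$ be a $\nu$-barrier for $D$. Then the projection $D'$ of $D$ on the $x$-space is proper, and $F(x):=\min_y\Psi(x,y)$ is a $\nu$-barrier for $D'$. If $\Psi$ is analytic, so is $F$. If $\Psi$ is $\kappa$-regular, then $F$ is $(\kappa+12)$-regular.*

*Proof.* The hypothesis gives $\|y\|\le c\|x\|$ on $D$ for some constant $c$. Hence $D'$ is closed. If $(x,y)$ and $(-x,y')$ lie in $D$, then $y+y'=0$, and so $x=0$. Thus $D'$ is proper, and its interior is the projection of $\operatorname{int}D$.

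Over an interior point $x$, the fiber is bounded, and the minimum is attained at a unique point $y(x)$. As $x$ approaches a boundary point of $D'$, the points $(x,y(x))$ stay bounded and accumulate only on the boundary of $D$. Hence $F(x)\to\infty$. Convexity and logarithmic homogeneity are inherited from $\Psi$.

By the implicit function theorem, $y(x)$ is as smooth as $\Psi'$. Since $F'(x)=\Psi'_x(x,y(x))$, the function $F$ is as smooth as $\Psi$.

Put $\xi(\tau):=(x+\tau h,y(x+\tau h))$ and $\psi(\tau):=F(x+\tau h)$. For every vector $v$ of the form $(0,y)$, we have $\Psi'(\xi)v=0$. Differentiating twice gives

$$\Psi''[\xi',v]=0,\qquad\Psi'''[\xi',\xi',v]+\Psi''[\xi'',v]=0.\tag{4.1}$$

The vector $\xi''$ is of this form. It follows that $\psi''=\Psi''[\xi',\xi']$ and $\psi'''=\Psi'''[\xi',\xi',\xi']$, which proves self-concordance. When $\Psi$ is $C^4$, we also get

$$\psi''''=\Psi''''[\xi',\xi',\xi',\xi']-3\Psi''[\xi'',\xi''].$$

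Taking $v=\xi''$ in (4.1) shows that $\|\xi''\|_\xi\le2\|\xi'\|_\xi^2$. This gives the last assertion. ∎

Next, we pass from matrices to other eigenvalue maps. A homogeneous real polynomial $p$ of degree $n$ is *hyperbolic* in the direction $e$ if $p(e)\ne0$ and $\zeta\mapsto p(\zeta e-x)$ has only real roots for every real $x$. We denote the decreasingly ordered vector of these roots by $\lambda(x)$. The polynomial is *complete* if $\lambda(x)=0$ only for $x=0$; see [1]. For a permutation-invariant cone $C$, put

$$\Lambda_p(C):=\{(z,x):(z,\lambda(x))\in C\}.$$

The determinant on $\mathbb S^n$ gives $\Lambda(C)$. The determinants of complex Hermitian matrices and of all other Euclidean Jordan algebras are further examples.

We use the Helton–Vinnikov theorem [12, 15] in the following form: for any $x$ and $h$, there are $B_0,B_1\in\mathbb S^n$ such that

$$\lambda(x+\tau h)=\lambda(B_0+\tau B_1)\quad\text{for all }\tau\in\mathbb R.\tag{4.2}$$

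LEMMA 4.2. *Let $C$ be proper and permutation-invariant, and let $F$ be an analytic $\nu$-barrier for $\Lambda(C)$ that is invariant under orthogonal conjugation. Let $p$ be a complete hyperbolic polynomial of degree $n$. Then $\Lambda_p(C)$ is a proper cone, and*

$$F_p(z,x):=F(z,\operatorname{Diag}\lambda(x))$$

*is an analytic $\nu$-barrier for it. If $F$ is $\kappa$-regular, so is $F_p$.*

*Proof.* The set $\Lambda_p(C)$ is closed by continuity of $\lambda$, and convex by (4.2). It is pointed because $C$ is pointed, $p$ is complete, and $\lambda(-x)$ is a permutation of $-\lambda(x)$.

We check that its interior is $\{(z,x):(z,\lambda(x))\in\operatorname{int}C\}$. Averaging over permutations gives a point $(z_0,c\mathbf 1)\in\operatorname{int}C$, so this set is open and nonempty. Conversely, if $(z,x)$ is interior, then $(z,x)-\epsilon(z_0,ce)\in\Lambda_p(C)$ for some $\epsilon>0$. Hence $(z,\lambda(x))\in\epsilon(z_0,c\mathbf 1)+C\subset\operatorname{int}C$.

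The same description applies to $\Lambda(C)$. Thus $F_p$ is defined on the interior, tends to infinity at the boundary, and is logarithmically homogeneous.

To prove analyticity near $(\bar z,\bar x)$, group the eigenvalues into clusters according to their values at $\bar x$. The power sums of each cluster are analytic in $x$, since they are contour integrals against the logarithmic derivative of $p(\zeta e-x)$. The function $(z,v)\mapsto F(z,\operatorname{Diag}v)$ is analytic and symmetric within each cluster. By the analytic form of the theorem on symmetric functions, it is locally an analytic function of $z$ and these power sums. So $F_p$ is analytic.

Convexity, self-concordance, and regularity are conditions on restrictions to lines. By (4.2), each restriction of $F_p$ to a line is also a restriction of $F$ to a line. ∎

**5. Homogeneous cones and spectral cones.** As in [2], we link a matrix to a vector by majorization, using the classical inequality

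$$\lambda_1(U)+\cdots+\lambda_\ell(U)\le\ell\gamma+\operatorname{tr}(U-\gamma I)_+\qquad(\gamma\in\mathbb R).\tag{5.1}$$

Theorem 3.4 lets us impose all the required constraints at once. Moreover, each threshold can serve two values of $\ell$.

Let $n\ge2$ and $N:=\lfloor(n-1)/2\rfloor$. Let $M_n$ be the cone of pairs $(w,U)\in\mathbb R^n\times\mathbb S^n$ such that

$$\begin{gathered}\operatorname{tr}U=\sum_iw_i,\qquad U\succeq w_nI,\qquad w_2\ge w_4\ge\cdots\ge w_{2N}\ge w_n,\\\operatorname{tr}(U-w_kI)_+\le\sum_{i<k}(w_i-w_k)\qquad(k=2,4,\dots,2N).\end{gathered}\tag{5.2}$$

LEMMA 5.1. *For every $U$, we have $(\lambda(U),U)\in M_n$. If $(w,U)\in M_n$, then*

$$\sum_{i\le\ell}\lambda_i(U)\le\sum_{i\le\ell}w_i\qquad(1\le\ell\le n),\tag{5.3}$$

*with equality for $\ell=n$. Consequently, $\lambda(U)$ is a convex combination of permutations of $w$.*

*Proof.* The first statement is immediate. For the second, take $\gamma=w_k$ and $\ell\in\{k-1,k\}$ in (5.1), where $k\le2N$ is even. By (5.2), the right-hand side is at most

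$$\ell w_k+\sum_{i<k}(w_i-w_k)=\sum_{i\le\ell}w_i.$$

This covers all $\ell\le2N$, and $2N\ge n-2$. The cases $\ell=n-1$ and $\ell=n$ follow from $\lambda_n(U)\ge w_n$ and the trace equation.

Sorting $w$ decreasingly can only increase its partial sums, so $w$ majorizes $\lambda(U)$. The last statement is then Rado's theorem [16]. ∎

The inequalities in (5.2) say exactly that $(t,U-w_nI,s)$ lies in the cone $P$ of Example 3.1. Here, for $1\le j\le N$ and $k=2(N+1-j)$, we put

$$\gamma_j:=w_k-w_n,\qquad s_j:=\gamma_j-\gamma_{j-1},\qquad t_j:=\sum_{i<k}(w_i-w_k).$$

Let $K_n$ be the corresponding homogeneous cone of Proposition 3.3. Its rank is $r_n:=n+2N\le2n-1$. Define the linear map

$$A_n(w,U,X):=A(t,U-w_nI,s,X).$$

When $n=2$ there are no thresholds and no variables $X$, and we take $K_2:=\mathbb S^2_+$ and $A_2(w,U):=U-w_2I$.

We can now prove the main theorem.

THEOREM 5.2. *Let $n\ge2$, and let $C\subset\mathbb R^m\times\mathbb R^n$ be a permutation-invariant closed convex cone.*

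(i) *A point $(z,U)$ lies in $\Lambda(C)$ if and only if there are $w$ and $X$ such that*

$$(z,w)\in C,\qquad\sum_iw_i=\operatorname{tr}U,\qquad A_n(w,U,X)\in K_n.\tag{5.4}$$

*Hence, if $C$ is represented by $K'$, then $\Lambda(C)$ is represented by $K'\times K_n$, where $K_n$ is homogeneous of rank $r_n\le2n-1$.*

(ii) *If $C$ is proper and has a $\nu$-barrier $G$, then $\Lambda(C)$ has a $(\nu+r_n)$-barrier that is invariant under orthogonal conjugation. This barrier is analytic if $G$ is.*

*Proof.* (i) By Theorem 3.4, the last two conditions in (5.4) hold for some $X$ exactly when $(w,U)\in M_n$. If $(z,U)\in\Lambda(C)$, take $w=\lambda(U)$. Conversely, (5.4) and Lemma 5.1 show that $(z,\lambda(U))$ is a convex combination of points obtained from $(z,w)$ by permuting $w$. All these points lie in $C$.

(ii) Use the trace equation to eliminate $w_n$. Let $D$ be the cone of solutions of (5.4) in the remaining variables, and put

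$$\Psi:=G(z,w)+\Phi(A_n(w,U,X)).$$

We first check that the domains of the two terms meet. Since $\operatorname{int}C$ is open and permutation-invariant, it contains a point $(z,w)$ with $w_1>\cdots>w_n$. Let $U:=\bar wI$, where $\bar w$ is the mean of the $w_i$. Then $U\succ w_nI$, and all the gaps are positive. For $1<k<n$, the numbers $w_i-w_k$ take both signs, so

$$\operatorname{tr}(U-w_kI)_+=\Big(\sum_i(w_i-w_k)\Big)_+<\sum_{i<k}(w_i-w_k).$$

Thus every inequality in (5.2) is strict. By Remark 3.5, $A_n(w,U,X)\in\operatorname{int}K_n$ for some $X$.

Next, take a point of $D$ with $(z,U)=0$. Then $(0,w)\in C$ and $\sum_iw_i=0$. The permutations of $(0,w)$ lie in $C$ and sum to zero, so $w=0$ because $C$ is pointed. Hence $s=0$, and $X=0$ by Remark 3.5. As $\Lambda(C)$ is pointed, it follows also that $D$ is pointed.

Therefore $\Psi$ is a $(\nu+r_n)$-barrier for the proper cone $D$. By Lemma 4.1,

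$$F(z,U):=\min_{w,X}\Psi$$

is a $(\nu+r_n)$-barrier for $\Lambda(C)$, and it is analytic if $G$ is. It inherits orthogonal invariance from (3.4). ∎

An interior-point method need not carry out this minimization. It can work with (5.4) and the barrier $\Psi$ directly.

COROLLARY 5.3. *Let $C\subset\mathbb R^m\times\mathbb R^n$ be proper and permutation-invariant. Then $\Lambda(C)$ has a barrier with parameter at most $m+3n-1$. So does $\Lambda_p(C)$ for every complete hyperbolic polynomial $p$ of degree $n$.*

*Proof.* The function $G(v):=\log\int_{C^*}e^{-\langle v,y\rangle}\,dy$, where $C^*$ is the dual cone, is an analytic $(m+n)$-barrier for $C$ [3, 10, 14]. For $n\ge2$, apply Theorem 5.2 and Lemma 4.2. For $n=1$, both cones are isomorphic to $C$. ∎

EXAMPLE 5.4 (weighted sums of eigenvalues). *Let $n\ge2$ and $\mu_1\ge\cdots\ge\mu_n$. Summation by parts in (5.3) shows that $z\ge\sum_i\mu_i\lambda_i(U)$ if and only if $z\ge\sum_i\mu_iw_i$ for some $w$ with $(w,U)\in M_n$. This epigraph is therefore represented by the homogeneous cone $\mathbb R_+\times K_n$, of rank at most $2n$.*

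EXAMPLE 5.5 (unitarily invariant norms). *Let $g$ be a norm on $\mathbb R^n$ that is invariant under permutations and sign changes. Let $\sigma(B)$ be the vector of singular values of $B\in\mathbb R^{n\times q}$, $q\ge n$. Then the cone $\{(z,B):z\ge g(\sigma(B))\}$ has a barrier with parameter at most $6n$, whatever $q$ is.*

*Indeed, $p(\tau,B):=\det(\tau^2I-BB^T)$ is complete and hyperbolic of degree $2n$, with eigenvalues $\tau\pm\sigma_i(B)$. Define a permutation-invariant norm on $\mathbb R^{2n}$ by*

$$\hat g(v):=\Big|\sum_iv_i\Big|+\max_\pi g\Big(\big(\tfrac12(v_{\pi(i)}-v_{\pi(n+i)})\big)_{i=1}^n\Big),$$

*where $\pi$ ranges over all permutations. For $v=(\sigma,-\sigma)$, the absolute values of any $k$ of these half-differences sum to at most $\sigma_1+\cdots+\sigma_k$. Hence $\hat g(v)=g(\sigma)$. Apply Corollary 5.3 to the epigraph of $\hat g$, and restrict the barrier to $\tau=0$.*

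For trace functions, Example 3.2 needs no separate barrier for $C$, and we obtain a sharp bound.

THEOREM 5.6. *Let $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ be closed, convex, and finite on some open interval, and suppose that $f$ is not an affine function on $\mathbb R$. Put*

$$C_f:=\operatorname{cl}\Big\{(t,s,v)\in\mathbb R^2\times\mathbb R^n:s>0,\ t\ge s\sum_if(v_i/s)\Big\}.$$

*Then $\Lambda(C_f)$ has an $(n+2)$-barrier. So does $\Lambda_p(C_f)$ for every complete hyperbolic polynomial $p$ of degree $n$. No smaller parameter works for all the cones $\Lambda(C_f)$.*

*Proof.* The cone $C_f$ has nonempty interior. It is pointed, because the recession function of the nonaffine function $f$ satisfies $f_\infty(u)+f_\infty(-u)>0$ for $u\ne0$.

Suppose first that

$$f(u)=\beta_0+\beta_1u+\sum_{k=1}^Nc_k(u-x_k)_+\quad(u\ge x_0),\qquad f(u)=+\infty\quad(u<x_0),\tag{5.5}$$

where $N\ge1$, $c_k>0$, and $x_0<x_1<\cdots<x_N$. The change of variables

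$$(t,s,U)\mapsto(t-n\beta_0s-\beta_1\operatorname{tr}U,\ U-x_0sI,\ s)$$

takes $\Lambda(C_f)$ onto the cone of Example 3.2 with $d_j=x_j-x_{j-1}$. Minimize (3.4) over $X$. By Theorem 3.4, Remark 3.5, and Lemmas 2.2, 4.1, and 4.2, we obtain a $\kappa$-regular $(n+2)$-barrier for $\Lambda_p(C_f)$. The constant $\kappa:=2000(n+2)+12$ does not depend on $f$.

For general $f$, choose affine functions $\ell_1,\ell_2,\dots$ whose pointwise supremum is $f$. Let $f_j$ equal $\max(\ell_1,\dots,\ell_j)$ on $[-j,\infty)$ and $+\infty$ elsewhere. Then $f_j\to f$ pointwise. For large $j$, the function $f_j$ has the form (5.5), since otherwise $f$ would be a limit of affine functions and hence affine. Let $F_j$ be the barrier just constructed for $\Gamma_j:=\Lambda_p(C_{f_j})$, and put $\Gamma:=\Lambda_p(C_f)$.

On a compact subset of $\operatorname{int}\Gamma$, the coordinate $s$ is positive and the numbers $\lambda_i/s$ are bounded. Since $f_j\le f$ on $[-j,\infty)$, this subset lies in $\Gamma_j$ for all large $j$. The same is true of a compact neighborhood of it. By (2.2), the first and second derivatives of the $F_j$ are therefore locally uniformly bounded on $\operatorname{int}\Gamma$. Self-concordance, $\kappa$-regularity, and polarization then bound the third and fourth derivatives.

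Fix $\omega_0\in\operatorname{int}\Gamma$. By the Arzelà–Ascoli theorem, a subsequence of $F_j-F_j(\omega_0)$ converges locally in $C^3$ to a function $F$ on $\operatorname{int}\Gamma$. This function is convex, is logarithmically homogeneous with parameter $n+2$, and satisfies the self-concordance inequality. It remains to show that it tends to infinity at the boundary.

Suppose that $F''(\omega)[h,h]<1$. By (2.1), $\omega+h\in\operatorname{int}\Gamma_j$ for all large $j$ in the subsequence. Writing $\omega+h=(t,s,x)$, we thus have $s>0$ and $t\ge s\sum_if_j(\lambda_i(x)/s)$. Passing to the limit gives

$$F''(\omega)[h,h]<1\implies\omega+h\in\Gamma.\tag{5.6}$$

For $\omega\in\operatorname{int}\Gamma$, put

$$T:=\sup\{\tau:\omega_0+\tau(\omega-\omega_0)\in\Gamma\},\qquad\psi(\tau):=F(\omega_0+\tau(\omega-\omega_0)).$$

By (5.6), $\psi''(\tau)\ge(T-\tau)^{-2}$ on $[0,1]$. Taylor's formula gives

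$$F(\omega)\ge F(\omega_0)+F'(\omega_0)(\omega-\omega_0)+\int_0^1\frac{1-\tau}{(T-\tau)^2}\,d\tau.$$

As $\omega$ tends to a boundary point, $T$ tends to $1$, and the integral tends to infinity. So $F$ is an $(n+2)$-barrier for $\Gamma$.

Finally, let $f$ be zero on $[0,\infty)$ and $+\infty$ elsewhere. Then $\Lambda(C_f)=\mathbb R^2_+\times\mathbb S^n_+$ is homogeneous of rank $n+2$, so it has no barrier with a smaller parameter [11]. ∎
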